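# Universal Return-Map Dynamics of Self-Excited Lur'e Models with One Saturating Nonlinearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lur'e models, in which one scalar nonlinearity closes a loop around stable linear dynamics, serve as empirical models of self-excited systems. This paper asks which oscillations they can produce. Let $F$ be any C¹ embedding of a cube of any dimension into its interior. The main result is that, for every fixed saturating nonlinearity, such as tanh, there is a self-excited continuous-time Lur'e model that 1) has an invariant manifold whose return map is arbitrarily C¹-close to $F\circ F$, and 2) is attracted to this manifold from almost all initial conditions. In discrete time, the same holds for $F$ itself when the nonlinearity is designed along with the linear dynamics. The order of the model depends on $F$ and on the accuracy. As a consequence, one tanh can generate a Plykin attractor that attracts almost every trajectory.

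## I. Introduction

A *self-excited system* sustains an oscillation under a constant input, as occurs in flutter, combustion instability, and biochemical rhythms [1]. A standard model of such a system is the Lur'e model, a linear system in feedback with a static nonlinearity. Models of this kind are fitted to data in [2].

The analysis in [3] supports this practice. It shows that, under suitable conditions, a discrete-time Lur'e model with a washout filter and an unstable equilibrium has bounded trajectories, almost none of which converge. It also proposes the continuous-time case for future work. These conclusions guarantee that the model oscillates, but they do not say which oscillations are possible. For identification, this second question decides whether the model class is adequate.

There are reasons to expect strong restrictions. The Jacobians of a Lur'e model all lie on one line of matrices, and the washout filter leaves only one equilibrium. Furthermore, the block-oriented structures listed as universal approximators in [4] all have multivariable nonlinearities. Particular Lur'e models, such as Chua's circuit [5], are chaotic, but examples do not delimit the class.

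The main contribution of the present paper is Theorem 4.5. Fix a saturating nonlinearity (Definition 2.4), and let $F$ be a C¹ embedding of a cube into its interior. By choosing only the linear dynamics, which are stable, have real poles, and include a washout filter, one obtains a continuous-time model whose long-term behavior is that of an arbitrarily small C¹ perturbation of $F\circ F$, for almost all initial conditions. Theorem 3.6 gives the corresponding discrete-time result for $F$, with a designed nonlinearity, within the class of models covered by [3]. Since the approximation is in C¹, hyperbolic sets are reproduced up to conjugacy. In both theorems the prescribed dynamics appear in a return map. The output waveform is not prescribed, and the order of the model is not estimated.

The closest earlier results concern neural networks and are compared in Table I. In particular:

- [6] approximates trajectories on finite time intervals, and [7] realizes structurally stable dynamics. In both, the number of nonlinear elements grows with the target.
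- [8] emulates a network by time multiplexing one nonlinearity in a delay equation. The feedback gains are modulated by external periodic signals.
- [9] simulates feedforward circuits by one time-invariant, discrete-time neuron. The computation is finite and starts from a prepared initial state.

**Table I. Literature on the realization of dynamics**

| Reference | Scalar nonlinearities | Time invariant | What is reproduced |
|---|---|---|---|
| [6] | Many | Yes | Finite-time trajectories |
| [7] | Many | Yes | Structurally stable dynamics |
| [8] | One | No | Networks of maps |
| [9] | One | Yes | Finite computations, from a prepared state |
| This paper | One | Yes | Long-term dynamics, from almost every state |

The proofs use several known ideas. The placement of weights at the differences of a Sidon set appears in [9]. Weighted sums are computed in [10] from pulse times and linear segments of a response function. Half-cycle maps of relay systems are classical [11], and realization on invariant manifolds follows the approach of [12], [7]. The additional difficulty here is that one nonlinearity must perform the computation, generate the clock that schedules it, and start that clock from almost every state.

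The paper is organized as follows. Section II defines the models and the notion of realization. Section III builds a self-starting clock and proves the discrete-time result. Section IV encodes the discrete-time model in the intervals between the zero crossings of a continuous-time model. Section V gives consequences and examples. Figure 1 shows how the results depend on each other.

```
Lemmas 3.1, 3.2, 3.3 --> Proposition 3.5 --> Theorem 3.6
                               |
Lemma 4.1 -------------> Proposition 4.2 --+
                                           +--> Theorem 4.5
Lemma 4.3 -------------> Proposition 4.4 --+
```
*Fig. 1. Logical structure of the paper.*

**Nomenclature and terminology.** $D\triangleq[-1,1]^d$, where $d\ge1$. The $i$th entry of $x$ is $x_{(i)}$, $\|\cdot\|$ is the Euclidean norm or its induced norm, and $\operatorname{spr}$ is the spectral radius. For a map $g$, $\|g\|_{C^1}\triangleq\sup\|g\|+\sup\|g'\|$, and $g^k$ is the $k$th iterate. A fixed point $z$ of $g$ is *unstable* if $\operatorname{spr}g'(z)>1$. A *$\delta$-pseudo-orbit* of $g$ satisfies $\|z_{k+1}-g(z_k)\|\le\delta$ for all $k\ge0$. "Smooth" means $C^\infty$, "null" means of Lebesgue measure zero, and Euclidean spaces are finite dimensional.

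## II. Analysis of the Lur'e Model

Let $(A,B,C)$ be a minimal realization of a strictly proper SISO transfer function $G$, and let $v\in\mathbb R$. The discrete-time and continuous-time Lur'e models are

$$x_{k+1}=Ax_k+B(\phi(y_k)+v),\qquad y_k=Cx_k,\tag{1}$$

$$\dot x=Ax+B(\phi(y)+v),\qquad y=Cx.\tag{2}$$

As in [3], a model is *self-excited* if, for every $v$, all trajectories are bounded and almost none converge.

**Definition 2.1.** (1) or (2) is a *washout model* if $A$ is asymptotically stable, $\phi$ is bounded and Lipschitz, $\phi(0)=0$, and, respectively, $G(1)=0$ or $G(0)=0$.

In a washout model, the point $x_{\rm e}=(I-A)^{-1}Bv$, respectively $x_{\rm e}=-A^{-1}Bv$, satisfies $Cx_{\rm e}=0$ and is the only equilibrium. Translation by $x_{\rm e}$ eliminates $v$. Hence, from now on, $v=0$.

**Definition 2.2.** A *target map* is a C¹ embedding $F\colon D\to\operatorname{int}D$. A washout model with solution map $\Phi_t$ *realizes* $F$ if there is a C¹ embedding $\iota$ of $D$ into the state space, with $0\notin\iota(D)$, such that the following statements hold:

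i) For all $\xi\in D$, the trajectory from $\iota(\xi)$ first returns to $\iota(D)$ at the point $\iota(F(\xi))$, after a positive time that is continuous in $\xi$.

ii) For almost all $x_0$, there exist $\xi\in D$ and $t_0$ such that $\Phi_{t+t_0}(x_0)-\Phi_t(\iota(\xi))\to0$ as $t\to\infty$.

**Proposition 2.3.** A washout model that realizes a target map is self-excited.

*Proof:* Trajectories are bounded since $A$ is asymptotically stable and $\phi$ is bounded. A convergent trajectory tends to the equilibrium $0$. By Definition 2.2, almost every trajectory has a limit point in the compact set $\iota(D)$, which does not contain $0$. $\square$

**Definition 2.4.** $\phi$ is *saturating* if the following conditions hold:

i) $\phi$ is bounded, Lipschitz, and nondecreasing, and $\phi(0)=0$.

ii) $\phi$ is C¹ near $0$, and $\phi'(0)>0$.

iii) $\phi$ is C¹ outside a compact interval, and $y\phi'(y)\to0$ as $|y|\to\infty$.

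Examples include tanh, arctan, and the symmetric and asymmetric saturation functions.

## III. Universality of Discrete-Time Lur'e Models

### A. Preliminary Results

The first lemma collects the center-stable manifold theorem [13, Theorem III.7], the theorem on attractive invariant manifolds [14, Part I], and the disk theorem [15].

**Lemma 3.1.** The following statements hold:

i) An unstable fixed point of a local C¹ diffeomorphism has a neighborhood $U$ such that the points whose forward orbits stay in $U$ form a null set.

ii) Let $\hat F$ be a smooth diffeomorphism of $\mathbb R^d$ that is linear outside a compact set, and let $\varepsilon>0$. There exists $\delta>0$ with the following property. Let $E$ be a Euclidean space, and let $\Psi$ be a compactly supported C¹ self-map of $\mathbb R^d\times E$ with $\|\Psi\|_{C^1}\le\delta$. Then $(\xi,\zeta)\mapsto(\hat F(\xi),0)+\Psi(\xi,\zeta)$ leaves invariant the graph of a C¹ function $\Xi\colon\mathbb R^d\to E$ with $\|\Xi\|_{C^1}\le\varepsilon$, and every orbit converges exponentially to an orbit in this graph.

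iii) A smooth embedding of a $d$-dimensional cube into $\mathbb R^d$ extends to a smooth diffeomorphism of $\mathbb R^d$ that is linear outside a compact set.

In ii), $\delta$ does not depend on $E$ because the conditions in [14] are inequalities between Lipschitz constants. The next lemma is also standard, and its proof is included to show the same uniformity.

**Lemma 3.2.** Let $J\in\mathbb R^{n\times n}$ have no eigenvalue of modulus 1, assume that $\operatorname{spr}J>1$, and let $r>0$. There exists $\delta>0$ with the following property. Let $E$ be a Euclidean space, and let $g$ be within $\delta$ in C¹ of $\hat J\triangleq\operatorname{diag}(J,0)$ on the closed ball of radius $r$ about $0$ in $\mathbb R^n\times E$. Then $g$ has exactly one fixed point in this ball, the fixed point is unstable, and every orbit that stays in the ball converges to it.

*Proof:* For small $\delta$, $(I-\hat J)^{-1}(g-\hat J)$ is a contraction of the ball, which gives the fixed point. Write $z=(z_{\rm u},z_{\rm s})$, with $E$ included in the stable part, and use norms in which $\hat J$ expands $z_{\rm u}$ and contracts $z_{\rm s}$. For small $\delta$, the condition $|z_{\rm u}|>|z_{\rm s}|$ on a tangent vector, or on a difference of two points, is preserved by $g$, and $|z_{\rm u}|$ then grows by a fixed factor greater than 1. Hence the fixed point is unstable. The difference between the fixed point and an orbit that stays in the ball never satisfies this condition, and therefore contracts. $\square$

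### B. A Self-Starting Clock

Let $m\ge2$ be even, and define

$$N\triangleq m+5,\qquad c_k\triangleq k2^{k+1},\qquad V\triangleq\tfrac12(c_{m-1}+c_m),\qquad\sigma_0(y)\triangleq\max\{-1,\min\{4y,V\}\}.$$

Note that $N$ is odd. The *clock* is the washout model

$$u_k=\sigma_0(y_k),\qquad y_k=u_{k-1}-u_{k-2},$$

whose state map is $f_0\colon(u_{k-1},u_{k-2})\mapsto(u_k,u_{k-1})$. Define $\mathcal Y\triangleq\frac14\{-1,V,c_1,\dots,c_{m-1}\}$.

**Lemma 3.3.** The following statements hold:

i) The orbit $\Gamma_{\rm s}$ of $(u_0,u_{-1})=(0,-1)$ has period $N$, with
$$(u_1^*,\dots,u_N^*)=(c_1,\dots,c_{m-1},V,V,0,-1,-1,0).$$
Its outputs satisfy $y^*_{m+2}=y^*_N=0$, and $\sigma_0$ is constant near $y_k^*$ for $k\in\{m,m+1,m+3,m+4\}$.

ii) There is another $N$-periodic orbit $\Gamma_{\rm u}$, whose outputs avoid $\mathcal Y$. At each point of $\Gamma_{\rm u}\cup\{0\}$, $(f_0^N)'$ has spectral radius greater than 1 and no eigenvalue of modulus 1.

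iii) For all $r>0$, there exists $\delta>0$ such that every $\delta$-pseudo-orbit of $f_0$ eventually stays within $r$ of one of the sets $\{0\}$, $\Gamma_{\rm u}$, $\Gamma_{\rm s}$.

*Proof:* Let $(u_0,u_{-1})=(b,-1)$ belong to $\mathcal I\triangleq[-1,0]\times\{-1\}$, and define $U_k\triangleq(1+b)c_k-bc_{k-1}$. Since $c_{k+1}=4(c_k-c_{k-1})$, $c_{-2}=c_{-1}=-1$, and $c_0=0$, it follows that $u_k=U_k$ for $0\le k<m$ and $u_m=\min\{U_m,V\}$. Since $U_{m+1}\ge c_m>V$ and $4(V-c_{m-1})>V$, it follows that $4y_{m+1}>V$ and $u_{m+1}=V$. Next,

$$u_{m+2}=\sigma_0(V-u_m),\quad u_{m+3}=\sigma_0(u_{m+2}-V),\quad u_{m+4}=-1,\quad u_N=\sigma_0(-1-u_{m+3}).\tag{3}$$

For the third equality, note that $u_{m+2}\ge0\ge u_{m+3}$ and that either $u_{m+3}=-1$ or $u_{m+2}>V-\frac14$. Thus $y_{m+4}\le-1$. Setting $b=0$ proves i). Since two consecutive steps are strictly saturated, $\Gamma_{\rm s}$ is asymptotically stable.

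To prove ii), write $f_0^N(b,-1)=(\Pi(b),-1)$. By (3), $\Pi\colon[-1,0]\to[-1,0]$ is continuous and nondecreasing, equals $-1$ near $-1$, and equals $0$ near $0$. If $-1<\Pi(b)<0$, then

$$-1<u_{m+3}<-\tfrac34,\qquad V-\tfrac14<u_{m+2}<V,\qquad U_m<V,$$

and thus $\Pi'(b)=64(c_m-c_{m-1})>1$. Hence $\Pi$ has exactly one fixed point $b^*\in(-1,0)$, and all other orbits of $\Pi$ reach $-1$ or $0$. Both $(-1,-1)$ and $(0,-1)$ lie on $\Gamma_{\rm s}$.

Let $\Gamma_{\rm u}$ be the orbit of $(b^*,-1)$. The preceding inequalities, with $c_{k-1}<U_k<c_k$ for $1\le k\le m$, show that its outputs avoid $\mathcal Y$. Its multipliers are $0$ and $\Pi'(b^*)$. Both eigenvalues of $f_0'(0)$ equal 2.

To prove iii), define $\mathcal C\triangleq\bigcup_{k=0}^{N-1}f_0^k(\mathcal I)$. This set is compact and forward invariant, does not contain $0$, and $\mathcal C\setminus\Gamma_{\rm u}$ lies in the basin of $\Gamma_{\rm s}$. Assume without loss of generality that $r<\frac12\min\{1,\operatorname{dist}(0,\mathcal C)\}$.

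Since $f_0'(0)$ is expanding, a run of unsaturated steps from a state of norm at least $r$ has bounded length. A saturated step gives a state of norm at least 1. Hence, from every state of norm at least $r$, $u_k\in\{-1,V\}$ for some bounded $k\ge2$. If $u_k=V$, then $u_{k+3}=-1$, as in (3). If $u_k=-1$, then $(u_{k+1},u_k)\in\mathcal I$. Thus all such states enter $\mathcal C$ in a bounded number of steps.

Since $f_0$ is Lipschitz, pseudo-orbits follow orbits over bounded numbers of steps. Applying the preceding paragraph repeatedly, a $\delta$-pseudo-orbit that leaves the $r$-ball about $0$ eventually stays within a distance of $\mathcal C$ that tends to zero with $\delta$. If it is subsequently at distance at least $r$ from $\Gamma_{\rm u}$, then it is close to the compact subset $\{z\in\mathcal C:\operatorname{dist}(z,\Gamma_{\rm u})\ge r/2\}$ of the basin of $\Gamma_{\rm s}$. For small $\delta$, it then eventually stays within $r$ of $\Gamma_{\rm s}$. $\square$

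### C. Programming the Clock

Section IV needs a result that survives the addition of arbitrarily many strongly contracted states.

**Definition 3.4.** Let $X$ be a cube and let $f\colon X\to X$ be C¹. A *$\delta$-extension* of $f$ is a C¹ map $g\colon X\times Z\to X\times Z$, where $Z$ is the closed unit ball of a Euclidean space, such that $g$ is within $\delta$ in C¹ of $(x,\zeta)\mapsto(f(x),0)$.

**Proposition 3.5.** Let $F$ be a polynomial target map. There exist an odd $N$, $V>0$, a row vector $a=[a_1\ \cdots\ a_n]$ with zero sum, and a smooth nondecreasing $\sigma\colon\mathbb R\to[-V,V]$ with $\sigma(0)=0$ such that

$$f(x)\triangleq(\sigma(ax),x_{(1)},\dots,x_{(n-1)}),\qquad x\in X\triangleq[-6V,6V]^n,\tag{4}$$

satisfies $\operatorname{spr}f'(0)>1$ and has the following property. For all $\varepsilon>0$, there exists $\delta>0$ such that, for $\ell\in\{1,2\}$ and every $\delta$-extension $g$ of $f^\ell$, the following statements hold:

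i) There exist a C¹ embedding $\hat\iota\colon D\to X\times Z$ and a target map $\tilde F$ such that $g^N\circ\hat\iota=\hat\iota\circ\tilde F$ and $\|\tilde F-F^\ell\|_{C^1}<\varepsilon$. The sets $g^j(\hat\iota(D))$, $0\le j<N$, are disjoint.

ii) For all $z\in X\times Z$, either $g^{Nj}(z)$ converges to one of finitely many unstable fixed points of $g^N$, or there exist $k\ge0$ and $\xi\in D$ such that $g^{k+Nj}(z)-\hat\iota(\tilde F^j(\xi))\to0$ exponentially as $j\to\infty$.

*Proof: Step 1. A network for $F$.* Choose a cube $D_1$ that contains $D$ in its interior and that $F$ embeds into $\operatorname{int}D$. Every polynomial is a linear combination of powers of linear forms. On a compact interval, each power is a difference of two smooth increasing functions. Hence, for all $\xi\in D_1$ and $1\le j\le d$,

$$F(\xi)_{(j)}=\psi_{\nu+j}\Big(\sum_{i=1}^{\nu}W_{\nu+j,i}\,\psi_i\Big(\sum_{l=1}^dW_{i,\nu+l}\,\xi_{(l)}\Big)\Big),\tag{5}$$

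where each $\psi_i$ is smooth and nondecreasing with compactly supported derivative. The outer functions $\psi_{\nu+j}$ are chosen to be the identity on the values that occur in (5), and to map $\mathbb R$ into a compact subset of $(-1,1)$. Let $M\triangleq\nu+d$. Call $(i,j)\in\{1,\dots,M\}^2$ an *edge* if exactly one of $i,j$ exceeds $\nu$.

*Step 2. The linear dynamics.* For $-1\le i\le M$, define $s_i\triangleq6(2^i-1)$, so that $s_{-1}=-3$ and $s_0=0$. Use the clock with $m=2s_M+4$, so that $N=2s_M+9$. The differences $s_i-s_j$, $i\ne j$, are distinct nonzero multiples of 3 of magnitude at most $s_M+3$. Hence they are distinct modulo $N$, and none is congruent to $0$, $1$, or $2$. Call a step $k$ *active* if it is congruent modulo $N$ to some $s_i$.

For each edge, let $L_{ij}\in\{1,\dots,N-1\}$ be congruent to $s_i-s_j$. Let $n\triangleq N-s_\nu$. Since $s_{\nu+1}=2s_\nu+6$, every $L_{ij}$ is at most $n-6$. For $\eta>0$ and $x_k\triangleq(u_{k-1},\dots,u_{k-n})$, define $a$ by

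$$y_k=ax_k\triangleq u_{k-1}-u_{k-2}+\eta\sum_{\text{edges }(i,j)}W_{ij}(u_{k-L_{ij}}-u_{k-1}).\tag{6}$$

The entries of $a$ sum to zero, and $a_n=0$. Distinctness of the differences gives the following property.

(S) If $k\equiv s_i$, then the only active steps on the right side of (6) are the steps $k-L_{ij}\equiv s_j$, where $(i,j)$ is an edge. In particular, there are none if $i\in\{-1,0\}$.

Let $\bar u$ be the $N$-periodic sequence that equals $u^*$, except that $\bar u_k=4\bar y_k$ for $k\equiv0,-3$. Here $\bar y$ denotes (6) evaluated on $\bar u$. By (S), this definition is not circular. Furthermore, $\bar u-u^*=O(\eta)$ and $\bar y-y^*=O(\eta)$.

*Step 3. The nonlinearity.* Let $\hat f_0$ be the clock written with the $n$-dimensional state $x_k$. The set $\Gamma_{\rm u}\cup\{0\}$ lifts to a finite set $\mathcal P$ of fixed points of $\hat f_0^N$, and the lift adds only zero eigenvalues. Fix $r\in(0,1)$ so small that, for $2N$ steps starting within $r$ of $\mathcal P$, the outputs of the clock stay a positive distance from $\mathcal Y$.

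In what follows, $\omega>0$ is sufficiently small, then $\eta$ is sufficiently small, and $\delta$ is chosen last. Let $\sigma$ be smooth and nondecreasing, and equal to $\sigma_0$ outside the $2\omega$-neighborhood of $\mathcal Y$. For $1\le k<m$ and $|y-c_k/4|\le\omega$, require that

$$\sigma(y)=\begin{cases}c_k,&k\text{ is inactive},\\ c_k+\eta\,\psi_i\big((y-\bar y_k)/\eta^2\big),&k=s_i.\end{cases}\tag{7}$$

Such a function exists for small $\eta$. On $X$, $f-\hat f_0=O(\omega+\eta)$. On the $r$-balls about the points of $\mathcal P$, $\hat f_0^{\ell N}$ is affine and $f^{\ell N}-\hat f_0^{\ell N}=O(\eta)$ in C¹. In particular, $\operatorname{spr}f'(0)>1$.

*Step 4. One period.* Write a state as $x=(u_0,\dots,u_{1-n})$. Its indices are congruent to $s_\nu+1,\dots,N$. Introduce affine coordinates $(\xi,\vartheta)$, where

$$\xi_{(j)}\triangleq(u_{s_{\nu+j}-N}-\bar u_{s_{\nu+j}})/\eta,\qquad1\le j\le d,$$

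and $\vartheta$ lists the remaining differences $u_k-\bar u_k$. Define $\mathcal N\triangleq\{x\in X:|u_0|\le\omega/4,\ |u_{-1}+1|\le\omega/4\}$.

Let $x\in\mathcal N$. Induction on $k=1,\dots,N$, using (7) and Lemma 3.3i), shows that $|y_k-y_k^*|\le\omega$, that $u_k=\bar u_k$ at inactive steps, and that $u_k=\bar u_k+O(\eta)$ at active steps. For $k\in\{N-3,N\}$, all steps on the right side of (6) are positive and inactive, and thus $u_k=\bar u_k$. Therefore

$$f^N(\mathcal N)\subseteq D_0\times\{0\},\tag{8}$$

where $D_0\subset\operatorname{int}D$ is the product of the ranges of $\psi_{\nu+1},\dots,\psi_M$.

If, in addition, $\vartheta=0$, then (S) gives

$$y_{s_i}-\bar y_{s_i}=\eta\sum_jW_{ij}(u-\bar u)_{s_i-L_{ij}},\qquad1\le i\le M.$$

By (7), the steps $s_1,\dots,s_M$ thus evaluate (5) in order. Hence

$$f^N(\xi,0)=(F(\xi),0),\qquad\xi\in D_1.\tag{9}$$

*Step 5. The invariant disk.* Let $r_1>0$ be small, and define $\hat\zeta\triangleq(\vartheta,\zeta)/r_1$. Note that $D_1\times\{0\}\subset\operatorname{int}\mathcal N$. By (8), (9), and the smoothness of $f$, on $D_1\times\{\|\hat\zeta\|\le1\}$,

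$$g^N(\xi,\hat\zeta)=(F^\ell(\xi),0)+\Psi(\xi,\hat\zeta),\qquad\|\Psi\|_{C^1}=O(r_1+\delta/r_1).$$

The implied constant depends only on $f$. Multiply $\Psi$ by a cutoff that is radial in $\hat\zeta$, is supported in this set, and equals 1 on $\mathcal T\triangleq D\times\{\|\hat\zeta\|\le\frac12\}$. Extend $F^\ell|_{D_1}$ by Lemma 3.1iii).

For small $r_1$ and then small $\delta$, Lemma 3.1ii) provides an invariant graph $\Xi$. Furthermore, by (8), $g^N$ maps $\mathcal N\times Z$, which contains $\mathcal T$, into a compact subset of $\operatorname{int}\mathcal T$. Let $\hat\iota(\xi)\triangleq(\xi,\Xi(\xi))$, and let $\tilde F$ be the first component of $g^N\circ\hat\iota$. Then $\tilde F$ is as C¹-close to $F^\ell$ as desired, and so is a target map. Since $N$ is odd, the first two entries of the sets $g^j(\hat\iota(D))$, $0\le j<N$, lie near distinct points of $\Gamma_{\rm s}$. This proves i).

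A $g^N$-orbit that meets $\mathcal N\times Z$ converges exponentially to an orbit in the graph, which then eventually lies over $D$. Such an orbit satisfies the second alternative in ii).

*Step 6. All other orbits.* The $X$-components of a $g$-orbit, interleaved with their images under $f$ when $\ell=2$, form a $\delta$-pseudo-orbit of $f$. Their first two entries form an $O(\omega+\eta+\delta)$-pseudo-orbit of $f_0$. By Lemma 3.3iii), they eventually follow $\{0\}$, $\Gamma_{\rm u}$, or $\Gamma_{\rm s}$ as closely as desired, necessarily in cyclic order.

In the first two cases, the $g^N$-orbit eventually stays within $r$ of one point of $\mathcal P\times\{0\}$. Step 3 and Lemma 3.2 then give the first alternative in ii).

In the third case, the saturated steps $m+3$ and $m+4$ of each late period give the value $-1$ up to $O(\delta)$, and the next step gives $O(\eta+\delta)$. Hence the pseudo-orbit of $f$ lies in $\mathcal N$ at all late steps of one residue class modulo $N$. Since $N$ is odd, this class contains multiples of $\ell$. Thus the $g$-orbit meets $\mathcal N\times Z$, and Step 5 applies. $\square$

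**Theorem 3.6.** Let $F$ be a target map and let $\varepsilon>0$. There exists a self-excited washout model (1) that realizes a target map $\tilde F$ with $\|\tilde F-F\|_{C^1}<\varepsilon$. Furthermore, $A$ is nilpotent, $\phi$ is smooth and saturating, the closed-loop Jacobian is everywhere nonsingular, and the equilibrium is unstable.

*Proof:* Polynomials are C¹-dense and target maps form a C¹-open set, so assume that $F$ is polynomial. In (4), replace $\sigma$ by $\phi\triangleq\sigma+\delta'\tanh$ and $a$ by $C\triangleq a+\delta'[-1\ 0\ \cdots\ 0\ 1]$. For small $\delta'>0$, the resulting map $g$ is a $\delta$-extension of $f$ with $Z=\{0\}$, and $\operatorname{spr}g'(0)>1$.

The map $g$ has the form (1), where $A$ is a shift and $G(\mathbf z)=\sum_jC_{(j)}\mathbf z^{-j}$. Thus $G(1)=0$. Since $C_{(n)}\ne0$ and $\phi'>0$, the realization is minimal and $\det g'(x)=\pm C_{(n)}\phi'(Cx)\neq0$. Preimages of null sets under $g$ are therefore null.

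Every orbit enters $X$ within $n$ steps. By Lemma 3.1i), the first alternative of Proposition 3.5ii) occurs only on a null set. The disjointness in Proposition 3.5i) shows that $0\notin\hat\iota(D)$ and that the first return time is $N$. Hence the model realizes $\tilde F$, and Proposition 2.3 applies. $\square$

These models satisfy the sufficient conditions for self-excitation given in [3] for bounded nonlinearities.

## IV. Universality of Continuous-Time Lur'e Models

In this section, $\phi$ is a fixed saturating nonlinearity. Its limits at $\pm\infty$ are $\phi_\pm$, and $\Delta\triangleq\phi_+-\phi_-$. At high gain, $\phi$ acts as a relay. The step response of $G$ will be shaped so that the intervals between switchings obey (4).

### A. Construction of the Linear Dynamics

Let $F$ be a polynomial target map, and take $f$ from Proposition 3.5. After scaling the state, $|\sigma|\le\frac12$ and $X=[-3,3]^n$. Fix $0<\rho\le1/(100(n+1))$. The remaining parameters are chosen in the order

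$$\alpha,\quad\kappa,\quad\beta,\quad\varepsilon_1,\quad\lambda,\quad R,\quad n',\quad K.\tag{10}$$

The positive numbers $\alpha,\kappa,\varepsilon_1$ are sufficiently small, and the others sufficiently large, in terms of their predecessors.

Define $\sigma_1(y)\triangleq\sigma(y)+\alpha y$, which is a diffeomorphism of $\mathbb R$ satisfying $|\alpha\sigma_1^{-1}(\theta)-\theta|\le\frac12$. Set $a_{n+1}\triangleq0$. Let $\hat h$ be a smooth function, independent of $\alpha$ and supported in $[1.9,n+1.1]$, such that

$$\hat h(j+1+\rho s)=(-1)^j(a_j-a_{j+1})s,\qquad|s|\le4(n+1),\quad1\le j\le n.$$

Let $h_*$ be a smooth function on $[0,\infty)$ that vanishes near $0$, is at least 3 on $[0.8,1-4\rho]$, equals $\alpha\hat h$ on $[1.4,\infty)$, and satisfies

$$h_*(1+\rho\theta)=-\alpha\big(\sigma_1^{-1}(\theta)+a_1\theta\big),\qquad|\theta|\le4.$$

These requirements are compatible for small $\alpha$.

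Given finitely many times $0=T_0<T_1<\cdots$ with gaps of at least $0.8$, define

$$S(s)\triangleq\sum_j(-1)^jh_*(s+T_j).$$

For $s\ge0.8$, the terms with $j\ge1$ sum to $O(\alpha)$. Hence

$$S\ge2\ \text{ on }[0.8,1-4\rho],\qquad|S(1+\rho\theta)+\theta|\le\tfrac23\ \text{ for }|\theta|\le4.\tag{11}$$

Suppose, in addition, that $T_j=j+\rho(\tau_1+\cdots+\tau_j)$ for $j\le n$, where $\hat\tau\triangleq(\tau_1,\dots,\tau_n)\in X$. Then the terms with $j>n$ vanish for $s\ge1-4\rho$, and the others telescope to give

$$S(1+\rho\theta)=\alpha\big(a\hat\tau-\sigma_1^{-1}(\theta)\big),\qquad|\theta|\le4.\tag{12}$$

On this interval, $S'\le-\alpha/(\rho\max\sigma_1')<0$, and $S$ vanishes at $\theta=\sigma_1(a\hat\tau)$. Thus the zero of $S$ computes the next step of (4), up to $O(\alpha)$.

Next, $h_*$ is replaced by a finite sum of exponentials. Let $\beta$ be a large integer with $e^{-0.4\beta}\le\kappa/2$. As a function of $e^{-t}\in[0,1]$, $e^{\beta t}(1-e^{-t})^{-2}h_*(t)$ is smooth. Approximating it in C¹ by a polynomial $Q$ yields $h_1(t)\triangleq e^{-\beta t}(1-e^{-t})^2Q(e^{-t})$ such that

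$$h_1(0)=h_1'(0)=0,\qquad|h_1-h_*|+|h_1'-h_*'|\le\varepsilon_1e^{-\beta t}.\tag{13}$$

Finally, define

$$h\triangleq h_0+wh_1,\qquad h_0(t)\triangleq\lambda^2te^{-\lambda t},\qquad w\triangleq e^{-0.9\lambda}.$$

The term $h_0$ dominates on $(0,0.8]$, where it prevents premature switching. Later it is negligible, and

$$|h/w-h_*|+|h'/w-h_*'|\le2\varepsilon_1e^{-\beta t},\qquad t\ge0.95.\tag{14}$$

Let $h(t)=C_0e^{At}B$ be a minimal realization in Jordan form. The eigenvalues of $A$ are real, at most $-\beta$, and simple except for the double eigenvalue $-\lambda$. Hence

$$\|e^{At}\|+\|Ae^{At}\|\le e^{-\beta t/2},\qquad t\ge0.9.\tag{15}$$

Note that $C_0B=0$ and $C_0AB=\lambda^2$. With $C\triangleq KC_0A$, the realization $(A,B,C)$ is minimal and $G(s)=Ks\,C_0(sI-A)^{-1}B$. Thus (2) is a washout model. Along its trajectories, write

$$Y\triangleq C_0x,\qquad p\triangleq\dot Y=y/K,\qquad u\triangleq\phi(Kp),\qquad\text{so that}\qquad\dot p=C_0A^2x+\lambda^2u.$$

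Replacing $x$ by $-x$ and $\phi(y)$ by $-\phi(-y)$ interchanges positive and negative half-cycles. The proofs therefore treat only positive half-cycles.

### B. The Half-Cycle Map

Define $x^\pm(q)\triangleq A^{-1}(\pm\Delta q-B\phi_\pm)$. Follow the trajectory of (2) from $x^\pm(q)$ until half a time unit after the first zero of $p$, and write the resulting state as $x^\mp(P_\pm(q))$.

**Lemma 4.1.** Let $\mathcal Q$ be compact. Assume that, for all $q\in\mathcal Q$, $C_0e^{At}q$ is positive on $[0,t_q)$ and has a simple zero at $t_q>0$, and that $C_0e^{At}(B-e^{At_q}q)>0$ for $t\in(0,\frac12]$. Then, for large $K$, $P_\pm$ are C¹ near $\mathcal Q$. As $K\to\infty$, the time of the first zero tends to $t_q$, and $P_\pm$ converge in C¹ to

$$P_0(q)\triangleq e^{A/2}(B-e^{At_q}q).$$

*Proof:* Consider first the relay, for which $u=\phi_\pm$ when $\pm p>0$. From $x^+(q)$, $\dot x=\Delta e^{At}q$ until time $t_q$, when $\dot x$ jumps by $-\Delta B$. By assumption, there is no further zero for half a time unit. Hence the relay yields $P_0$.

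Near the crossing point, $\dot p\le C_0A^2x+\lambda^2\phi_+$, and the right side is bounded above by a negative constant. For a small fixed $\mu_0>0$, split the trajectory at $p=\mu_0$ and $p=-\mu_0$. On $|p|\ge\mu_0/2$, Definition 2.4 implies that $\phi(Kp)\to\phi_\pm$ and $K\phi'(Kp)\to0$ uniformly. Hence the flows on the two outer pieces, and the transversal hitting times, converge in C¹.

On the middle piece, use $p$ as the independent variable:

$$\frac{d}{dp}\begin{bmatrix}x\\t\end{bmatrix}=\frac{1}{C_0A^2x+\lambda^2\phi(Kp)}\begin{bmatrix}Ax+B\phi(Kp)\\1\end{bmatrix}.$$

The right side is continuous in $p$ and smooth in $x$. It and its $x$-derivatives are bounded uniformly in $K$, and they converge uniformly in $x$ for each $p\ne0$. Gronwall's inequality and dominated convergence, applied to this equation and its variational equation, give C¹ convergence of the passage map and the passage time. Composing the three pieces and using the compactness of $\mathcal Q$ completes the proof. $\square$

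The same splitting, used forward and backward in time, shows that the maps of $\ker C$ from one such crossing to the next are local C¹ diffeomorphisms, even if $\phi$ has corners.

To compare $P_\pm$ with $f$, attach a register $\tau\in\mathbb R^{n'}$ that records past intervals. The register is a device of the proof and does not affect (2). Let $\chi$ be smooth, equal to the identity on $[-3,3]$, and satisfy $|\chi|\le4$ and $|\chi'|\le1$. Define

$$T_j\triangleq j+\rho\sum_{i=1}^j\chi(\tau_i),\qquad\pi(\tau)\triangleq\sum_{j=0}^{n'}(-1)^je^{A(1/2+T_j)}B.$$

Describe a pair $(\tau,q)$ by the coordinates

$$\hat\tau=(\tau_1,\dots,\tau_n),\qquad\zeta\triangleq(\kappa\tau_{n+1},\dots,\kappa^{n'-n}\tau_{n'},\zeta_\infty),\qquad\zeta_\infty\triangleq R(q-\pi(\tau)).\tag{16}$$

Let $Z$ be the closed unit ball of the $\zeta$-space.

**Proposition 4.2.** Let $\delta>0$, and then choose the parameters (10). The vectors $q$ with $(\hat\tau,\zeta)\in X\times Z$ satisfy the assumptions of Lemma 4.1, with $t_q=\frac12+\rho\Theta(q)$ and $|\Theta(q)|\le1$. Furthermore, in the coordinates (16), the maps

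$$g_\pm(\tau,q)\triangleq\big((\Theta(q),\tau_1,\dots,\tau_{n'-1}),\,P_\pm(q)\big)$$

are $\delta$-extensions of $f$.

*Proof:* For $s\in[\frac12,2]$, define

$$H(s)\triangleq C_0e^{A(s-1/2)}q=\sum_{j=0}^{n'}(-1)^jh(s+T_j)+R^{-1}C_0e^{A(s-1/2)}\zeta_\infty.$$

Choose $R$ so that the last term has C¹ norm at most $\varepsilon_1w$ in $(s,\zeta_\infty)$. Note that $T_j\ge0.96j$.

On $[\frac12,0.8]$, $H=h_0+O(w)>0$. On $[0.8,1-4\rho]$, (11), (13), and (14) give $H\ge w(2-O(\varepsilon_1))>0$. For $|\theta|\le4$, (12) and (14) give

$$w^{-1}H(1+\rho\theta)=\alpha\big(a\hat\tau-\sigma_1^{-1}(\theta)\big)+\mathcal E(\theta,\hat\tau,\zeta),\qquad\|\mathcal E\|_{C^1}=O(\varepsilon_1).$$

The bound is uniform in $n'$. Indeed, $\tau_{n+i}$ affects only the terms with $j\ge n+i$, so that $\partial\mathcal E/\partial\tau_{n+i}=O(\varepsilon_1(\kappa/2)^i)$. The derivative with respect to $\kappa^i\tau_{n+i}$ is therefore $O(\varepsilon_12^{-i})$.

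By (11) and the implicit function theorem, $H(1+\rho\theta)$ has exactly one zero $\Theta$ in $[-4,4]$. This zero is simple, satisfies $|\Theta|\le1$, and tends to $\sigma_1(a\hat\tau)$ in C¹ as $\varepsilon_1\to0$. Since $H'=O(w)$ on $[0.96,2]$, for all $t\in(0,\frac12]$,

$$C_0e^{At}(B-e^{At_q}q)=h(t)-H(1+\rho\Theta+t)\ge\lambda^2te^{-\lambda/2}-O(wt)>0.$$

Hence Lemma 4.1 applies.

For small $\alpha$ and $\varepsilon_1$, the new value of $\hat\tau$ lies in $X$ and is as C¹-close to $f(\hat\tau)$ as desired. The new register entries of $\zeta$ are $\kappa\tau_n$ and $\kappa$ times old entries of $\zeta$, so they are $O(\kappa)$ in C¹. The definitions of $P_0$ and $\pi$ show that the new value of $\zeta_\infty$ is

$$-e^{A(1+\rho\Theta)}\zeta_\infty-(-1)^{n'}Re^{A(3/2+\rho\Theta+T_{n'})}B+R\,(P_\pm-P_0)(q).$$

By (15), the first term is $O(\kappa)$ in C¹, with a constant that depends only on $f$. The second is $O(R\|B\|\,n'2^{-n'})$ in C¹, which is small for large $n'$. By Lemma 4.1, the third is small in C¹ for large $K$. $\square$

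### C. Capture of Almost All Trajectories

It remains to show that almost every trajectory reaches the domain of $g_+$. The block structure of $A$ gives $Y=Y_0+wY_1$, where $Y_i$ is the convolution $h_i*u$ plus a decaying free response. Hence, for each trajectory and all sufficiently late times,

$$|Y_1|,\ |\dot Y_1|,\ |\ddot Y_1|\le M_1,\qquad|p|\le M_1\lambda,\qquad\phi_--w^2\le Y_0\le\phi_++w^2,\tag{17}$$

where $M_1$ is independent of $\lambda$, $K$, and the trajectory. At late times, $x$ and $\dot x$ also have bounds that are independent of $K$ and the trajectory. All of these bounds persist if, from a late time on, $u$ is replaced by $\phi_+$.

Since $h_0$ has the transform $\lambda^2/(s+\lambda)^2$, (17) gives

$$\lambda^{-2}\dot p+2\lambda^{-1}p+Y=u+\varrho,\qquad|\varrho|\le4M_1w.\tag{18}$$

Fix $y_0>0$ such that $\phi'\ge\phi'(0)/2$ on $[-y_0,y_0]$, and let $\gamma\triangleq\frac13\min\{\phi(y_0),-\phi(-y_0)\}$. For large $\lambda$, $|\varrho|\le\gamma/2$. A zero of $p$ is *strong* if $|Y|\ge\gamma$ there.

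The washout filter makes $y$ the derivative of a bounded signal, which has the following consequence.

(W) If $p$ has no zeros after some time, then $x\to0$.

Indeed, $Y$ is then eventually monotone and thus converges. Since $\dot p$ is bounded, $p\to0$, and so $u\to0$.

**Lemma 4.3.** For large $K$, almost every trajectory has arbitrarily late strong zeros.

*Proof:* Consider a trajectory without this property. Since $Y$ is monotone between zeros of $p$, and by (W), $|Y|\le\gamma$ at all late times. If $Kp=y_0$ at such a time, then (18) gives

$$\lambda^{-2}\dot p\ge3\gamma-\gamma-\gamma/2-2y_0/(K\lambda)>0.$$

Hence the inequality $Kp\ge y_0$ would persist forever, which contradicts the boundedness of $Y$. By symmetry, $|y|\le y_0$ at all late times. The trajectory thus enters the closed set $\mathcal Z$ of states from which $|y(t)|\le y_0$ for all $t\ge0$.

Let $\tilde x$ be the difference of two trajectories in $\mathcal Z$. Define $\tilde p\triangleq C_0A\tilde x$ and $\tilde z\triangleq\tilde x-\lambda^{-2}B\tilde p$. Then

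$$\dot{\tilde p}=\lambda^2k(t)\tilde p+C_0A^2\tilde x,\qquad\dot{\tilde z}=(I-\lambda^{-2}BC_0A)A\tilde x,$$

where $k(t)\ge K\phi'(0)/2$. For large $K$, the cone $\|\tilde z\|\le|\tilde p|$ is forward invariant, and $|\tilde p|$ grows exponentially in it. Since $\tilde p$ is bounded, $\tilde x(0)$ cannot be a nonzero multiple of $B$.

Thus each line parallel to $B$ meets $\mathcal Z$ at most once, and Fubini's theorem implies that $\mathcal Z$ is null. Since the maps $\Phi_{-j}$ are Lipschitz, $\bigcup_{j\ge0}\Phi_{-j}(\mathcal Z)$ is null. $\square$

**Proposition 4.4.** Choose the parameters (10). Then almost every trajectory passes through a state $x^+(q)$ such that, for some $\tau$, the coordinates (16) lie in $X\times Z$.

*Proof:* In this proof, $o_K(1)$ tends to zero as $K\to\infty$ with $\lambda$ fixed. The symbol $o(\cdot)$ refers to $\lambda\to\infty$ with $K$ sufficiently large in terms of $\lambda$. Both are uniform over trajectories at late times. Let $\mu\triangleq K^{-1/2}$, so that $u=\phi_+-o_K(1)$ whenever $p\ge\mu$.

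*Step 1. A strong zero starts a long half-cycle.* By Lemma 4.3, there is a late strong zero $t_0$. By symmetry, assume that $Y(t_0)\le-\gamma$. By (18), $\dot p\ge\lambda^2\gamma/4$ on an interval starting at $t_0$ whose length is independent of $K$. Hence $p$ exceeds $\mu$ after a time $o_K(1)$. Let $t_0^*$ be the first subsequent time at which $p=\mu$.

Let bars denote the solution from $x(t_0)$ with the constant input $\phi_+$. On $[t_0,\min\{t_0^*,t_0+2\}]$, $x=\bar x+o_K(1)$. Define

$$b_0\triangleq\phi_+-Y_0(t_0)\in[\phi_+,\Delta+1],\qquad b_1\triangleq\dot Y_0(t_0)=-w\dot Y_1(t_0).$$

At time $t_0+s$,

$$\bar Y_0=\phi_+-\big(b_0(1+\lambda s)-b_1s\big)e^{-\lambda s},\qquad\dot{\bar Y}_0=b_0h_0(s)+b_1(1-\lambda s)e^{-\lambda s}.\tag{19}$$

Since $|1-(1-\lambda s)e^{-\lambda s}|\le2\lambda s$, (17) gives $|\bar p-b_0h_0(s)|\le3M_1w\lambda s$. For $s\le0.8$, $h_0(s)\ge\lambda^2se^{-0.8\lambda}$, and thus $\bar p\ge\phi_+h_0(s)/2$. Therefore $t_0^*>t_0+0.8$.

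By (19), $Y(t_0+\lambda^{-1/2})=\phi_+-o(1)$, and $Y$ increases until the next zero of $p$. That zero exists by (W), and it is strong. By induction, the zeros from $t_0$ on form a sequence $t_0<t_1<\cdots$ of strong zeros with alternating directions and gaps of at least $0.8$. The preceding estimates apply to each $t_k$, with a corresponding $t_k^*$.

*Step 2. The input is nearly a square wave.* Let $u_{\rm sq}\triangleq\phi_\pm$ where $\pm p>0$. In a positive half-cycle, let $[t',t'']\subseteq[t_k+\lambda^{-1/2},t_{k+1}]$ have length at most 1. By (17) and (18),

$$\int_{t'}^{t''}(\phi_+-u)\,dt=\int_{t'}^{t''}(\phi_+-Y+\varrho)\,dt-\Big[\lambda^{-2}p+2\lambda^{-1}Y\Big]_{t'}^{t''}=o(1).$$

The integrand on the left is nonnegative. Hence the integral of $|u-u_{\rm sq}|$ over every late unit interval is $o(1)$.

Up to decaying terms, $\dot Y_1=h_1'*u$ and $\ddot Y_1=h_1''*u$. Replace $u$ by $u_{\rm sq}$, integrate by parts, and use (13). For large $k$ and all $t=t_k+s$ in a positive half-cycle $[t_k,t_{k+1}]$, this gives

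$$|\dot Y_1(t)/\Delta-S(s)|+|\ddot Y_1(t)/\Delta-S'(s)|\le3\varepsilon_1,\tag{20}$$

where $S$ is formed with $T_j=t_k-t_{k-j}$.

*Step 3. The intervals enter the design range.* For $0.8\le s\le2$ and $t\le t_k^*$, $p=\dot{\bar Y}_0+w\dot Y_1+o_K(1)$. By (19), $\dot{\bar Y}_0\ge0$ there. For $s\ge0.95$, the quantities $\phi_+-\bar Y_0$, $\dot{\bar Y}_0$, and $\ddot{\bar Y}_0$ are $o(w)$. Thus, as long as $t\le t_k^*$, (11) and (20) imply

$$p\ge w\Delta\ \text{ for }s\in[0.8,1-4\rho],\qquad|p/(w\Delta)+\theta|\le\tfrac34\ \text{ for }s=1+\rho\theta,\ |\theta|\le4.$$

Hence $t_k^*=t_k+1+\rho\theta^*$ with $|\theta^*|\le0.8$, and $Y_0(t_k^*)=\phi_+-o(w)$.

Suppose that $t_{k+1}>t_k+1+3\rho$. Since $Y$ increases on the half-cycle and $Y_0\le\phi_++w^2$, (11) and (20) give

$$0<Y(t_k+1+3\rho)-Y(t_k^*)\le o(w)+w\Delta\rho\int_{\theta^*}^3\big(\tfrac34-\theta\big)\,d\theta\le o(w)-w\Delta\rho,$$

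which is false for large $\lambda$. Therefore, for all large $k$, $t_{k+1}-t_k=1+\rho\theta_k$ with $|\theta_k|\le3$.

*Step 4. The switchings become sharp.* After $n$ more half-cycles, (12) applies, so that $S'$ is bounded above by a negative constant for $|\theta|\le4$. By (20), at time $t_k^*$,

$$C_0A^2x+\lambda^2\phi_+=\ddot{\bar Y}_0+w\ddot Y_1+o_K(1)\le-M_2w,$$

where $M_2>0$ is independent of $K$. The left side is an upper bound for $\dot p$ and is Lipschitz in $t$ uniformly in $K$. Since $p(t_k^*)=\mu$, it follows that $t_{k+1}-t_k^*=o_K(1)$.

Hence the integral of $|u-u_{\rm sq}|$ over every late unit interval is $o_K(1)$. Write $x(t_k+\frac12)=x^+(q)$, where $k$ is large and the half-cycle is positive. Variation of constants gives

$$q=\sum_{j=0}^k(-1)^je^{A(1/2+t_k-t_{k-j})}B+o_K(1).$$

Set $\tau_j\triangleq\theta_{k-j}\in[-3,3]$ for $1\le j\le n'$. By (15), $\|q-\pi(\tau)\|\le2(\kappa/2)^{n'+1}+o_K(1)$. For small $\kappa$ and large $n'$ and $K$, the coordinates (16) thus lie in $X\times Z$. $\square$

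The following theorem is the main result of the paper.

**Theorem 4.5.** Let $\phi$ be saturating, let $F$ be a target map, and let $\varepsilon,T>0$. There exists a strictly proper rational $G$, with real negative poles and $G(0)=0$, such that (2) is self-excited and realizes a target map $\tilde F$ satisfying

$$\|\tilde F-F\circ F\|_{C^1}<\varepsilon.$$

Furthermore, all return times are within $\varepsilon$ of $T$.

*Proof:* By C¹ approximation, assume that $F$ is polynomial. By Proposition 4.2, the parameters can be chosen so that $g\triangleq g_-\circ g_+$ is a $\delta$-extension of $f^2$, with $\delta$ as in Proposition 3.5. This yields $\hat\iota$ and $\tilde F$.

To prove Definition 2.2i), let $\iota_1$ be the $q$-component of $\hat\iota$. Let $\iota(\xi)\in\ker C$ be the state at the first zero of $p$ on the trajectory from $x^+(\iota_1(\xi))$. This crossing is transversal, so $\iota(\xi)\ne0$. The register is overwritten in $n'$ half-cycles. Hence the embedding $g^{Nn'}\circ\hat\iota=\hat\iota\circ\tilde F^{n'}$ is the composition of $\iota$ with a C¹ map, and so $\iota$ is an embedding.

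After $2N$ half-cycles, the trajectory from $\iota(\xi)$ is at $\iota(\tilde F(\xi))$. An earlier return, to a point $\iota(\xi')$, would be a crossing in the same direction, and would thus occur after $2j$ half-cycles with $0<j<N$. The $g$-orbits of $g^j(\hat\iota(\xi))$ and $\hat\iota(\xi')$ would then eventually coincide, which contradicts the disjointness in Proposition 3.5i). The return time is C¹ and, for large $K$, is within a factor $1\pm2\rho$ of $2N$.

To prove Definition 2.2ii), note that, by Proposition 4.4, almost every trajectory is eventually described by an orbit of $g$. Consider the two alternatives of Proposition 3.5ii).

The derivative of $g^N$ is block triangular in $(\tau,q)$, with a nilpotent register block. Hence an unstable fixed point of $g^N$ gives an unstable fixed point of $(P_-\circ P_+)^N$. The Poincaré map on $\ker C$ of the corresponding periodic solution has the same nonzero multipliers. By Lemma 3.1i), every trajectory in the first alternative passes through a fixed null subset of $\ker C$. Since the flow is locally Lipschitz, the union of these trajectories is null.

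In the second alternative, every $2N$th crossing point converges exponentially to $\iota(\tilde F^j(\xi))$. The differences between the corresponding return times are therefore summable, and their sum determines the time shift $t_0$. Since the return times are bounded, Definition 2.2ii) follows.

Proposition 2.3 now implies self-excitation. Finally, choose $\rho<\varepsilon/(2T)$ and multiply $A$ and $B$ by $2N/T$. $\square$

The square of $F$ arises because one application of $F$ takes an odd number $N$ of half-cycles, whereas a return takes an even number. Oddness of $N$ is what makes almost all trajectories approach a single manifold.

## V. Examples

Because the approximation is in C¹, structurally stable behavior is reproduced exactly.

**Corollary 5.1.** Let $\phi$ be saturating, and let $\Lambda$ be a compact hyperbolic invariant set of a target map $F$. Then the following statements hold:

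i) There is a self-excited washout model (2) with a compact invariant set $\hat\Lambda$ on which the flow is orbit equivalent to the suspension of $F^2|_\Lambda$.

ii) Assume that the chain recurrent set of $F$ consists of $\Lambda$ and finitely many unstable hyperbolic periodic orbits. Then the model can be chosen so that almost every trajectory converges to $\hat\Lambda$.

*Proof:* Under small C¹ perturbations, a compact hyperbolic set persists up to conjugacy, and a hyperbolic chain recurrent set remains the whole chain recurrent set [13], [16]. Apply Theorem 4.5 with small $\varepsilon$. Let $\tilde\Lambda$ be the continuation of $\Lambda$ for $\tilde F$, and let $\hat\Lambda$ be the union of the trajectories through $\iota(\tilde\Lambda)$. This proves i).

In ii), every orbit of $\tilde F$ converges to $\tilde\Lambda$ or to one of finitely many unstable periodic orbits. Each of the latter gives a periodic solution of (2) with a multiplier outside the unit circle. As in the proof of Theorem 4.5, such a solution attracts only a null set. $\square$

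**Example 5.2.** *One tanh can produce a uniformly hyperbolic strange attractor that attracts almost every trajectory.* Plykin [17] constructed a diffeomorphism of the sphere whose chain recurrent set consists of a hyperbolic strange attractor and four sources. Pass to a power that fixes the sources, and remove a suitable neighborhood of one of them. This gives a target map with $d=2$ to which Corollary 5.1ii) applies. $\Diamond$

**Example 5.3.** *A model with one saturation and one equilibrium can have any finite number of attracting limit cycles.* Let $d=1$, and let $F$ be increasing, with $k$ hyperbolic sinks, $k-1$ hyperbolic sources, and no other fixed points. Corollary 5.1ii), with $\Lambda$ the set of sinks, gives $k$ limit cycles that together attract almost every trajectory. $\Diamond$

**Example 5.4.** *The square in Theorem 4.5 is no restriction for differential equations.* Consider a C¹ vector field whose flow maps $D$ into $\operatorname{int}D$ at all positive times, and let $F$ be its time-$T/2$ map. Theorem 4.5 gives a Lur'e model whose return map is arbitrarily C¹-close to the time-$T$ map of the vector field, with return times arbitrarily close to $T$. The model thus reproduces the sampled dynamics at nearly their original speed. $\Diamond$

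## VI. Conclusions and Future Work

This paper showed that stable linear dynamics, a washout filter, and one saturating nonlinearity can produce return maps of any dimension, and that these maps govern the response from almost all initial conditions. In discrete time, with a designed nonlinearity, the realizable maps are C¹-dense among all target maps. In continuous time, with any fixed saturating nonlinearity, they approximate the square of every target map.

The constructions use high order and, in continuous time, very high gain. They establish expressiveness rather than a practical identification method. Three questions remain: 1) how the required order grows with the accuracy; 2) whether a fixed nonlinearity suffices in discrete time; and 3) whether Theorem 4.5 extends to the unbounded, affinely constrained nonlinearities of [3].
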